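\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\greedy}[1]{\textsc{Greedy}$[#1]$}

\title{Metastable Balls \& Bins in Batches\\{\Large Two Choices Can Jam Fast-Leaking Bins}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients that cannot coordinate often place a request by querying $d$ random servers and picking a least loaded one. Berenbrink et al.\ modelled this by \emph{leaky bins} and showed that two choices keep the load small at all times. We ask whether such a system also returns to normal operation after a disturbance.

In our setting each of $n$ bins deletes up to $c$ balls per round, an expected $\lambda cn$ balls arrive in parallel, and each ball breaks ties at random. We fix $\lambda<1$, take $c$ to be a sufficiently large constant, and let $n$ grow. The 2-choice process then has a sharp threshold at $\lambda=2/3$. Below it, the process mixes in $O(\log n)$ rounds from bounded loads. Above it, mixing takes $e^{\Omega(n)}$ rounds: the empty system runs almost without backlog, while a single ball in every other bin causes a backlog of $\Omega(cn)$ that recurs for exponentially long. For $\lambda$ close to $1$ and a range of $c$, the empty system jams by itself after $\exp(\Theta((1-\lambda)^3cn))$ rounds.

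If $\lambda\ge 3/4$ and $d$ is large in terms of $\lambda$ and $c$, there are at least $\lfloor 1/(3(1-\lambda))\rfloor$ distinct phases with exponential lifetimes. This last result also holds in Mitzenmacher's bulletin board model with update period $c$.
\end{abstract}

\section{Introduction}

Randomized load balancing is attractive because it needs no controller. Under \greedy{d}, a client (ball) queries $d$ random servers (bins) and joins a least loaded one. Clients that act at the same time do not see each other. To capture this, Berenbrink, Friedetzky, Kling, Mallmann-Trenn, Nagel and Wastell~\cite{leaky} introduced an infinite process in which every non-empty bin deletes one ball per round and an expected $\lambda n$ balls are placed in parallel. They proved that \greedy{2} is \emph{self-stabilizing} for $1/4\le\lambda<1$: the process is positive recurrent, and in any round, however late, its maximum load is $O(\log\frac{n}{1-\lambda})$ with high probability.\footnote{That is, with probability $1-n^{-\Omega(1)}$. We write w.h.p.}

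This notion leaves two questions open. Does the system return quickly to its earlier behaviour after a transient fault? And does its behaviour over polynomially many rounds predict its behaviour in the long run? We show that both answers can be no, already for two choices.

We let a bin delete up to $c$ balls per round and scale the arrivals to $\lambda cn$. Thus $c$ is the number of tasks a server can finish between two load reports, and~\cite{leaky} is the case $c=1$. Loads are measured after the deletions, and every ball breaks ties at random. For all constants $c$, $d$ and $\lambda<1$ the process is still positive recurrent with logarithmic maximum load (Lemma~\ref{lem:stable}). For fixed $\lambda$ and sufficiently large constant $c$ we prove the following.

\begin{description}
\item[2-choice Process:] For $\lambda<2/3$ the process forgets a start with maximum load $H$ in $O(H+\log n)$ rounds. For every $\lambda\in(2/3,1)$ it has two phases, each lasting $e^{\Omega(n)}$ rounds. In the \emph{free} phase only an $e^{-\Omega(c)}$ fraction of the bins is non-empty. In the \emph{jammed} phase at least a third are. For small $\eps=1-\lambda$ and $c$ between suitable multiples of $\eps^{-2}\ln(1/\eps)$ and $\eps^{-3}$, the empty system stays free for $\exp(\Theta(\eps^3cn))$ rounds, but its stationary distribution is jammed.

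\item[$d$-choice Process:] Mixing is logarithmic below $\lambda_d=2^{d-1}/(2^d-1)$ and exponentially slow on an interval directly above $\lambda_d$. If $d$ is large in terms of $\lambda$ and $c$, the number of phases is $\Omega(1/(1-\lambda))$ as $\lambda\to1$. The same number of phases appears in the standard queuing model with periodically updated information.
\end{description}

Random tie-breaking is essential. If all balls use a common order, the sorted load vector mixes in polynomial time for all constants $c$, $d$ and $\lambda<1$. We do not decide whether the process with $c=1$ and random ties can mix slowly, and we do not treat $\lambda=2/3$.

The value $2/3$ has a simple explanation. If half of the bins are empty, they attract three quarters of the balls. Each of them receives about $\frac32\lambda c$ balls and overflows if $\lambda>2/3$. Meanwhile the other half runs empty, and the halves swap roles. If all bins are empty, the queries reveal nothing, each bin receives about $\lambda c$ balls, and hardly any overflows. The work lies in showing that noise does not merge the two halves, and that no other pattern survives below $2/3$.

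\subsection{Related Work}

\paragraph{Sequential Setting.}
Azar et al.~\cite{ABKU} and Berenbrink et al.~\cite{BCSV} showed that with current load information \greedy{d} keeps the maximum load within $\ln\ln n/\ln d+O(1)$ of the average. The exponential potential in Lemma~\ref{lem:stable} is of the kind used in~\cite{PTW,leaky}.

\paragraph{Infinite Processes.}
Czumaj~\cite{Czumaj} and Becchetti et al.~\cite{Becchetti} prove polynomial recovery times for processes that reallocate a fixed set of balls. Our result for a common tie-breaking order uses the rank coupling of~\cite{ABKU,Czumaj} and path coupling~\cite{BD}. A variant of leaky bins with finite capacities and retries is analysed in~\cite{capped}.

\paragraph{Batch-Processes.}
Batches without deletions were introduced in~\cite{BCEFN}. Los and Sauerwald show that two choices give a gap of $\Theta(b/n)$ for batch sizes $n\log n\le b\le n^3$~\cite{LS22}, and that a weaker bias does better~\cite{LS23}. The cause is that light bins are overfilled, which also drives our jam. Those papers bound the gap and do not concern coexisting phases.

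\paragraph{Queuing Processes.}
With current information, the supermarket model has a unique attracting fixed point~\cite{Mitz01} and mixes rapidly~\cite{LM}. Mitzenmacher~\cite{Mitz00} introduced its bulletin board version, in which queue lengths are posted periodically. Using differential equations and simulations, he identified \emph{herd behaviour} and oscillations; see also~\cite{Dahlin,GVM}. This is the closest precursor of our results, and the idea of herding is due to that work. Multiple stable states are known in loss networks~\cite{GHK,AFRT}, where they also lead to slow mixing~\cite{OT}. In the systems literature, a degraded state that outlives its trigger is called a metastable failure~\cite{Bronson}. We know of no earlier proof of coexisting phases or exponentially slow mixing for \greedy{d} on identical servers.

\subsection{Model \& Preliminaries}

There are $n$ bins and $cn$ generators. A round begins with every bin deleting $c$ balls, or all of them if it has fewer. Then each generator independently creates a ball with probability $\lambda\in(0,1)$. Each ball samples $d\ge2$ bins uniformly with replacement and joins the first of its samples that has minimum load. In distribution, this is the same as breaking ties at random. Balls of the same round do not see each other.

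\paragraph{Notation.}
The \emph{load} $X_i(t)$ is the number of balls in bin $i$ after the deletions of round $t$. If the bin then receives $A_i$ balls,
\[
X_i(t+1)=(X_i(t)+A_i-c)^+ .
\]
We write $\eta(t)$ for the fraction of empty bins and $\Psi(t)=\sum_iX_i(t)$ for the total load. A prime denotes the value one round later.

In a configuration $x$, let $s_k$ be the fraction of bins with load at least $k$. A given generator sends a ball to a bin $i$ of load $k$ with probability $\rho_i/n$, where
\begin{equation}\label{eq:rate}
\rho_i=\lambda\,\frac{s_k^d-s_{k+1}^d}{s_k-s_{k+1}},
\qquad
\max\{\lambda s_k^{d-1},\,d\lambda s_{k+1}^{d-1}\}\le\rho_i\le d\lambda s_k^{d-1}.
\end{equation}
We call $\rho_i$ the \emph{rate} of bin $i$. Rates are non-increasing in the load and have average $\lambda$. Empty bins have rate $R(\eta)$, where
\[
R(u)=\lambda\,\frac{1-(1-u)^d}{u}=\lambda\sum_{j=0}^{d-1}(1-u)^j .
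\]
This function is decreasing and $d^2$-Lipschitz, and $R(1/2)=\lambda/\lambda_d$. For $d=2$ we have $R(u)=\lambda(2-u)$ and $\lambda_2=2/3$. A ball can only land in a set $S$ if it samples a bin of $S$, and $A_i$ is binomial. Hence
\begin{equation}\label{eq:basic}
\sum_{i\in S}\rho_i\le|S|\,R(|S|/n)
\qquad\text{and}\qquad
\E\, e^{\theta A_i}\le\exp\bigl(c\rho_i(e^\theta-1)\bigr).
\end{equation}

Throughout, $\lambda$, $c$ and $d$ are constants and $n$ is sufficiently large in terms of them. Asymptotics in $n$ may hide all three. The constant in $e^{-\Omega(c)}$ depends on neither $c$ nor $n$.

\paragraph{Markov Chain Preliminaries.}
The chain $X$ has a unique stationary distribution $\pi$ (Lemma~\ref{lem:stable}). Let $t_{\rm mix}(H)$ be the least $t$ such that, from every start with maximum load at most $H$, the law of $X(t)$ is within total variation distance $1/4$ of $\pi$.

A property \emph{persists} from a given start if, for some constant $\beta>0$, with probability at least $1-e^{-\beta n}$ it holds in all rounds $t\le e^{\beta n}$. To prove this it suffices to show, uniformly in $t$, that the first failure occurs in round $t$ with probability $e^{-\Omega(n)}$.

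\section{The 2-Choice Process}\label{sec:two}

The theorems of this section concern $d=2$. The first says that an undisturbed system behaves well at every arrival rate. The next two locate the threshold.

\begin{theorem}[Free Phase]\label{thm:free}
Let $\lambda<1$ and $c\ge c_0(\lambda)$. From the empty configuration, the bound $1-\eta(t)\le e^{3-c(1-\lambda)^2/8}$ persists.
\end{theorem}

\begin{theorem}[Recovery]\label{thm:fast}
Let $\lambda<2/3$ and $c\ge c_0(\lambda)$. Then $t_{\rm mix}(H)=O(H+\log n)$. Under $\pi$, the expected fraction of non-empty bins is $e^{-\Omega(c)}$.
\end{theorem}

Let $x^\circ$ be the configuration in which $\lfloor n/2\rfloor$ bins hold one ball and the others are empty.

\begin{theorem}[Jammed Phase]\label{thm:jam}
Let $2/3<\lambda<1$. There is $\gamma=\gamma(\lambda)>0$ such that for all $c\ge c_0(\lambda)$ the bounds
\[
\eta(t)\le2/3\qquad\text{and}\qquad\Psi(t+1)+\Psi(t+2)\ge\gamma cn
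\]
persist from $x^\circ$. Moreover, $t_{\rm mix}(1)\ge e^{\Omega(n)}$.
\end{theorem}

The last theorem shows that the free phase can be the atypical one.

\begin{theorem}[Collapse]\label{thm:collapse}
There is an absolute constant $C$ with the following property. Let $\eps=1-\lambda\le1/C$ and $C\eps^{-2}\ln(1/\eps)\le c\le\eps^{-3}/C$. Put $N=\eps^3cn$ and start from the empty configuration.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-N/64}$, we have $\eta(t)\ge1-\eps/2$ for all $t\le e^{N/64}$.
\item[(b)] For each $t\ge e^{1300N}$, with probability $1-e^{-\Omega(n)}$ we have $\eta(t)\le2/3$ and $\Psi(t)\ge cn/1200$. The same holds under $\pi$.
\end{enumerate}
\end{theorem}

\paragraph{Analysis Overview.}
We use three tools from Appendix~\ref{app}.
\begin{itemize}
\item Within one round, bins can be counted as if the $A_i$ were independent $\Poi(c\rho_i)$ variables (Lemma~\ref{lem:count}). A probability computed in this way is called a \emph{Poisson probability}.
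\item A configuration is \emph{$\sigma$-spread} if no positive load is shared by more than $\sigma n$ bins. For large $c$, one round makes any configuration spread (Lemma~\ref{lem:spread}). So the only large tie is the one among empty bins.
\item A drift condition for single bins keeps the number of exceptional bins small for exponentially many rounds (Lemma~\ref{lem:product}).
\end{itemize}
Sections~\ref{sec:free} and~\ref{sec:fast} and Lemma~\ref{lem:fine} are written for general $d$, for later use.

\subsection{Free Phase -- Proof of Theorem~\ref{thm:free}}\label{sec:free}

Suppose that $u,\gamma\in(0,1)$ satisfy $R(u)\le1-\gamma$. Define
\[
\theta=-\ln(1-\gamma),\qquad\kappa=e^{-c\gamma^2/2},\qquad w(y)=e^{\theta y}\,\mathbf 1\{y>0\}.
\]
If $\eta\ge u$, all rates are at most $1-\gamma$. Since $\gamma+\ln(1-\gamma)\le-\gamma^2/2$, Equation~\eqref{eq:basic} gives
\begin{equation}\label{eq:free}
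\E\, e^{\theta(A_i-c)}\le\kappa
\qquad\text{and hence}\qquad
\E\, w(X_i')\le\kappa e^{\theta x_i}\le\kappa w(x_i)+\kappa .
\end{equation}

\begin{lemma}\label{lem:free}
Assume in addition that $\kappa\le1/2$ and $\eta(0)\ge u+\delta$ with $\delta>0$. The probability that $\eta$ drops below $u$ within $t$ rounds is at most $t\,(e^2\kappa/\delta)^{\delta n}$.
\end{lemma}

\begin{proof}
When $\eta$ first drops below $u$, more than $\delta n$ of the initially empty bins are non-empty. Apply Lemma~\ref{lem:product} to the initially empty bins with $\mathcal G=\{\eta\ge u\}$, $z=\delta/\kappa$ and $m=\delta n$, and sum over the rounds.
\end{proof}

For Theorem~\ref{thm:free} take $\gamma=(1-\lambda)/2$, $\delta=e^3\kappa$ and $u=1-\delta$. For large $c$ we have $R(u)\le\lambda/u\le1-\gamma$, and the bound of the lemma is $te^{-\delta n}$. The required size of $c$ does not depend on $d$. \qed

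\subsection{Recovery -- Proof of Theorem~\ref{thm:fast}}\label{sec:fast}

Let $\lambda<\lambda_d$. Then $R(1/2)<1$, so we can fix $u<1/2$ and $\gamma>0$ with $R(u)\le1-\gamma$. Define $\theta,\kappa,w$ as above. We first show that the process cannot afford to keep half of its bins non-empty.

\begin{lemma}\label{lem:enter}
Let $c$ be large. There are a constant $C$ and a time $t_0=O(H+\log n)$ such that the following holds w.h.p., both from $\pi$ and from any start with maximum load at most $H$. The maximum load at time $t_0$ is at most $C\ln n$, and $\eta(t)\ge u$ for $t_0\le t\le t_0+n$.
\end{lemma}

\begin{proof}
In a given round let $\Xi=\sum_i|A_i-c\rho_i|$. Then $\E\,\Xi\le\sum_i\sqrt{c\rho_i}\le n\sqrt c$, and one generator affects $\Xi$ by at most $2$. By the bounded differences inequality, $\Xi\le\gamma cn/4$ with probability $1-e^{-\Omega(n)}$.

Assume this, and let $S$ be the set of bins that are non-empty in the next round. If $|S|\ge n/2$, then by~\eqref{eq:basic}
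\[
\Psi'=\sum_{i\in S}(x_i+A_i-c)\le\Psi+c|S|\bigl(R(1/2)-1\bigr)+\Xi\le\Psi-\gamma cn/4 .
\]
By Lemma~\ref{lem:stable}, the maximum load in any given round after the first $O(H)$ is at most $C\ln n$ w.h.p. From such a round, the decrease above can continue for only $O(\log n)$ rounds. So within $O(\log n)$ rounds we have $\eta>1/2$. From that moment apply Lemma~\ref{lem:free} with $\delta=1/2-u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Run $X$ and a stationary copy $Y$ with the same generated balls and the same samples. Shift time so that $t_0$ becomes $0$. Let $T$ be the first time at which one of the copies has $\eta<u$, and set $T=0$ if one of them has maximum load above $C\ln n$ at time $0$. By Lemma~\ref{lem:enter}, $T>n$ w.h.p. Define
\[
v_i=e^{\theta\max(X_i,Y_i)},\qquad D=\{i:X_i\ne Y_i\},\qquad U=\sum_iv_i,\qquad\Delta=\sum_{i\in D}v_i .
\]
Consider a round $t<T$. If $i\in D'$, then
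\[
v_i'\le w(X_i')+w(Y_i')\le v_i\bigl(e^{\theta(A_i^X-c)}+e^{\theta(A_i^Y-c)}\bigr).
\]
By~\eqref{eq:free}, the bins of $D$ contribute at most $2\kappa\Delta$ to $\E\,\Delta'$.

A bin $i\notin D$ can enter $D'$ only if some generator samples both $i$ and a bin of $D$. For a given generator this has probability at most $d^2\Delta/n^2$. Conditioned on it, that generator adds at most one ball to $i$ and the others are unaffected. So the expected contribution of $i$ is then at most $2\kappa e^\theta v_i$. Summing over generators and bins gives
\[
\E[\Delta(t+1)\mid X(t),Y(t)]\le r(t)\Delta(t),
\qquad\text{where }
r(t)=2\kappa\bigl(1+cd^2e^\theta U(t)/n\bigr).
\]

Iterating~\eqref{eq:free} shows that for some $t_1=O(\log n)$ and all $t\ge t_1$,
\begin{equation}\label{eq:wsmall}
\E[w(X_i(t));\,T\ge t]\le\kappa^tn^{\theta C}+2\kappa\le3\kappa ,
\end{equation}
and likewise for $Y$. Since $v_i\le1+w(X_i)+w(Y_i)$, for large $c$ we get $\E[U(t);\,T\ge t]\le3n$ and $\E[r(t);\,T\ge t]\le1/20$.

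Let $t_2=t_1+\lceil2\log_2n\rceil$. The process
\[
Z(t)=\mathbf 1\{T\ge t\}\,\Delta(t)\Big/\prod_{t_1\le s<t}r(s),\qquad t\ge t_1,
\]
is a non-negative supermartingale with $\E Z(t_1)\le3n$. So $Z(t_2)<n^2$ with probability at least $1-3/n$. By Markov's inequality, the event that $T\ge t_2$ and the average of $r(s)$ over $t_1\le s<t_2$ exceeds $1/2$ has probability at most $1/10$. If this average is at most $1/2$, the product of the $r(s)$ is at most $n^{-2}$ by the AM--GM inequality.

Hence with probability $9/10-o(1)$ we have $\Delta(t_2)<1$, which means $X(t_2)=Y(t_2)$. This bounds the mixing time. The statement about $\pi$ follows from~\eqref{eq:wsmall} for $Y$.
\end{proof}

\subsection{Jammed Phase -- Proof of Theorem~\ref{thm:jam}}\label{sec:jam}

The jam is held in place by different mechanisms for $\lambda>3/4$ and for $\lambda\le3/4$. In both cases the bound on the total load comes from the following observation.

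\begin{observation}\label{obs:load}
Suppose at least $n/3$ bins have rate at least $1+\xi$, where $0<\xi\le1$ and $c\xi^2\ge32$. Then $\Psi'\ge\xi cn/12$ with probability $1-e^{-\Omega(n)}$.
\end{observation}

\begin{proof}
Each of these bins receives at least $(1+\xi/2)c$ balls with Poisson probability at least $1-e^{-c\xi^2/16}\ge3/4$. By Lemma~\ref{lem:count}, at least $n/6$ of them do so.
\end{proof}

For $\lambda>3/4$, the rates of the non-empty bins are so uneven that these bins cannot all be cleared at once. Let $\mathcal O_\xi$ be the set of configurations in which at least $(1/3+\sigma)n$ bins have rate at least $1+\xi$.

\begin{lemma}\label{lem:coarse}
Let $d=2$, $0<\xi\le\sigma$ and $\lambda\ge3/4+10\sigma$. Assume $c\xi^2\ge4\ln(2/\sigma)$ and $c\lambda(\sigma/4)^3\ge1$.
\begin{enumerate}
\item[(a)] Every $\sigma$-spread configuration with $R(\eta)\ge1+\xi$ lies in $\mathcal O_\xi$.
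\item[(b)] From any configuration in $\mathcal O_\xi$, with probability at least $1-e^{-\sigma^2n/3}$ we have $\eta'\le2/3$ and $X'\in\mathcal O_\sigma\subseteq\mathcal O_\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $k$ be the least load of a bin with rate below $1+\xi$; if there is none, we are done. By assumption $k\ge1$, and~\eqref{eq:rate} gives $2\lambda s_{k+1}<1+\sigma$. So the fraction of bins with rate below $1+\xi$ is at most
\[
s_k\le s_{k+1}+\sigma\le\frac{1+\sigma}{2\lambda}+\sigma\le\frac23-\sigma .
\]

(b) A bin of rate at least $1+\xi$ receives at most $c$ balls with Poisson probability at most $e^{-c\xi^2/4}\le\sigma/2$. Lemma~\ref{lem:count} with $\delta=\sigma/2$ gives $\eta'\le2/3$, and Lemma~\ref{lem:spread} makes $X'$ $\sigma$-spread. The two failure probabilities sum to $n^{O(1)}e^{-\sigma^2n/2}$. Since $R(2/3)=4\lambda/3\ge1+\sigma$, part (a) with $\xi=\sigma$ applies to $X'$.
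\end{proof}

For $2/3<\lambda\le3/4$ the expected arrivals give no restoring force. If they were exact, two groups of sizes $u$ and $1-u$ would alternate forever, for a whole interval of values $u$. The restoring force comes from fluctuations. When the larger group approaches the size at which it no longer overflows, some of its bins stay empty and thereby join the smaller group.

Let $M$ be the solution of $R(M)=1$, and put $\mu=1-M$.

\begin{lemma}\label{lem:fine}
Suppose that $d\ge2$ and $\lambda$ satisfy
\begin{equation}\label{eq:cond}
\tfrac12<M\le\tfrac23,\qquad R(\mu)\le\tfrac54,\qquad d\lambda M^{d-1}\le1,\qquad d\lambda\mu^{d-1}\le\tfrac23 .
\end{equation}
Then for some $\gamma=\gamma(\lambda,d)>0$ and all $c\ge c_0(\lambda,d)$, the two bounds of Theorem~\ref{thm:jam} persist from $x^\circ$.
\end{lemma}

\begin{proof}
Fix $\sigma>0$ with $\sigma\le(M-1/2)/4$ and $d\lambda(\mu+3\sigma)^{d-1}\le0.68$. Define
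\[
q(u)=\Pr\bigl(\Poi(cR(u))\le c\bigr)\qquad\text{and}\qquad h(u)=u\,(1-q(u)).
\]
Thus about $h(\eta)n$ empty bins overflow in a round. The function $q$ is increasing and $cd^2$-Lipschitz. As $c\to\infty$, we have $q(M)\to1/2$, and $q(u)=e^{-\Omega(c)}$ for each fixed $u<M$. So for large $c$ there is $b<M$ with $q(b)=\sigma$, and $b\to M$. Put
\[
\delta=\frac{\sigma}{6cd^2}\qquad\text{and}\qquad a=1-b+2\delta .
\]
Then $a>\mu$ and $a\to\mu$. Note that $\delta$ is much larger than any term $e^{-\Omega(c)}$.

\emph{Step 1: for $a\le u\le b$,}
\begin{equation}\label{eq:h}
1-b+\delta\le h(u)\le b-3\delta .
\end{equation}
The upper bound is clear if $u\le b-3\delta$. Otherwise $q(u)\ge\sigma-3\delta cd^2=\sigma/2$, so $h(u)\le b-\sigma/4\le b-3\delta$. For the lower bound, if $u\le1/2$ then $q(u)\le q(1/2)\le\delta$, so $h(u)\ge a-\delta$. If $u\ge1/2$, then $h(u)\ge(1-\sigma)/2$. This exceeds $1-b+\delta$ because $b\ge1/2+3\sigma$ for large $c$.

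\emph{Step 2: the invariant.} Call a bin \emph{cool} if it is non-empty and has rate at most $0.68$. By~\eqref{eq:rate}, a bin of load $k\ge1$ is cool whenever $s_k\le\mu+3\sigma$. Let $\mathcal J$ be the set of configurations with the following properties.
\begin{enumerate}
\item[(J1)] $a\le\eta\le b$.
\item[(J2)] All non-empty bins are cool, or at least $(\mu+2\sigma)n$ bins are cool.
\item[(J3)] Every bin with load above $0.27c$ is cool.
\item[(J4)] At most $\delta n/4$ bins have load at least $0.3c$.
\end{enumerate}
In $x^\circ$ the non-empty bins have rate at most $1/2$, so $x^\circ\in\mathcal J$. In any configuration of $\mathcal J$ we have $\eta\ge\mu$. By~\eqref{eq:rate} and~\eqref{eq:cond}, empty bins then have rate at most $5/4$ and non-empty bins have rate at most $1$.

\emph{Step 3: (J1)--(J3) are preserved.} Let $x\in\mathcal J$. A cool bin receives more than $0.7c$ balls with Poisson probability $e^{-\Omega(c)}$. The same bound holds for an empty bin and $1.27c$ balls. By Lemmas~\ref{lem:count} and~\ref{lem:spread} and (J4), the following hold with probability $1-e^{-\Omega(n)}$.
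\begin{itemize}
\item All but $\delta n/2$ of the cool bins become empty.
\item The number of empty bins that become non-empty is within $\delta n/4$ of $h(\eta)n$.
\item At most $\delta n/4$ empty bins reach a load above $0.27c$.
\item $X'$ is $\sigma$-spread.
\end{itemize}

Assume these events. Then $\eta'\le1-h(\eta)+\delta/4\le b$ by~\eqref{eq:h}. If all non-empty bins of $x$ are cool, then $\eta'\ge1-h(\eta)-3\delta/4\ge a$, again by~\eqref{eq:h}. Otherwise $\eta'\ge\mu+2\sigma-\delta/2\ge a$. This gives (J1).

If $s_1'\le\mu+3\sigma$, all non-empty bins of $X'$ are cool. Otherwise let $k\ge1$ be maximal with $s'_k>\mu+3\sigma$. The bins with load above $k$ are cool, and $s'_{k+1}>\mu+2\sigma$ because $X'$ is spread. This gives (J2).

By (J2), at most $(M-\mu)n\le\mu n$ bins of $x$ are neither empty nor cool. So at most $(\mu+3\delta/4)n$ bins of $X'$ have load above $0.27c$, and all of them are cool. This gives (J3).

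\emph{Step 4: (J4) persists.} Let $\theta=1/100$ and $w(y)=e^{\theta(y-0.3c)}$. For $x\in\mathcal J$, Equation~\eqref{eq:basic} yields
\[
\E\, w(X_i')\le w(0)+\exp\bigl(\theta(x_i-1.3c)+c\rho_i(\theta+\theta^2)\bigr).
\]
If $x_i>0.27c$, the bin is cool and the last term is at most $w(x_i)/2$. Otherwise $x_i+c\rho_i\le1.27c$ and $\rho_i\le5/4$. The last term is then at most $\exp(-0.03\,\theta c+1.25\,\theta^2c)=e^{-\Omega(c)}$.

So Lemma~\ref{lem:product} applies with $\mathcal G=\mathcal J$, $z=1$ and some $\kappa=e^{-\Omega(c)}$ with $\kappa\ge w(1)$. The probability that the process is in $\mathcal J$ before round $t$ and violates (J4) in round $t$ is at most $e^{2\kappa n}2^{-\delta n/4}=e^{-\Omega(n)}$. Together with Step 3, membership in $\mathcal J$ persists. In particular, so does $\eta\le b<2/3$.

\emph{Step 5: the total load.} If $\eta\ge1/2$, the events of Step 3 give $\eta'\le(1+\sigma)/2+\delta/4\le1/2+\sigma$. So one of any two consecutive rounds has $1/3\le\eta\le1/2+\sigma$. In that round the empty bins have rate at least $R(1/2+\sigma)>1$, and Observation~\ref{obs:load} applies.
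\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jam}]
For $d=2$ we have $M=2-1/\lambda$, $R(\mu)=3\lambda-1$, $2\lambda M=4\lambda-2$ and $2\lambda\mu=2-2\lambda$. So~\eqref{eq:cond} holds for $2/3<\lambda\le3/4$, and Lemma~\ref{lem:fine} covers this range.

For $\lambda>3/4$ take $\xi=\sigma=(\lambda-3/4)/10$. The empty bins of $x^\circ$ have rate at least $R(2/3)\ge1+\sigma$, so $x^\circ\in\mathcal O_\sigma$. Both bounds persist by Lemma~\ref{lem:coarse}(b) and Observation~\ref{obs:load}.

Finally, compare with Theorem~\ref{thm:free}. For exponentially many rounds, the laws of $X(t)$ from the empty configuration and from $x^\circ$ have total variation distance $1-o(1)$. They cannot both be within $1/4$ of $\pi$.
\end{proof}

\subsection{Collapse -- Proof of Theorem~\ref{thm:collapse}}

For (a), use Lemma~\ref{lem:free} with $u=1-\eps/2$ and $\gamma=\delta=\eps/2$. Indeed, $R(u)=(1-\eps)(1+\eps/2)\le1-\eps/2$. For large $C$ we have
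\[
e^2\kappa/\delta=2e^2\eps^{-1}e^{-c\eps^2/8}\le e^{-c\eps^2/16}.
\]
So the failure probability within $t$ rounds is at most $te^{-N/32}$.

For (b), let $\sigma=1/100$ and $\xi=\eps$. For large $C$, Lemma~\ref{lem:coarse} applies. Put
\[
\alpha=\tfrac18e^{-1260N}\qquad\text{and}\qquad\beta=e^{-\sigma^2n/3}.
\]
Since $N\le n/C$, we may assume $\beta\le\alpha^2$. We claim that from \emph{every} configuration, the next one lies in $\mathcal O_\eps$ with probability at least $\alpha$.

Let $S$ be a set of $\lceil4\eps n\rceil\le5\eps n$ least loaded bins. By~\eqref{eq:rate}, each has rate at least $\lambda(1-4\eps)\ge1-5\eps$. Let $F$ be the event that at least $3\eps n$ bins of $S$ receive more than $c$ balls.

Define a second law $Q$ for the round by raising the rate of each $i\in S$ to $\max(\rho_i,1+\eps)$. The probability that a generator creates no ball is lowered accordingly, from $\eps$ by at most $30\eps^2$. For one generator, the $\chi^2$-divergence of $Q$ from the true law is at most
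\[
5\eps n\cdot\frac{(6\eps/n)^2}{1/(2n)}+\frac{(30\eps^2)^2}{\eps}=1260\,\eps^3 .
\]
Under $Q$, a bin of $S$ receives at most $c$ balls with probability at most $e^{-c\eps^2/4}\le1/8$. By Markov's inequality, $Q(F)\ge1/2$. The Cauchy--Schwarz inequality gives
\[
\tfrac14\le Q(F)^2\le\Pr(F)\,(1+1260\,\eps^3)^{cn},
\]
so $\Pr(F)\ge2\alpha$. On $F$ we have $R(\eta')\ge(1-\eps)(1+3\eps)\ge1+\eps$. By Lemma~\ref{lem:spread}, $X'$ fails to be $\sigma$-spread with probability at most $\beta\le\alpha$. The claim now follows from Lemma~\ref{lem:coarse}(a).

Let $p_t=\Pr(X(t)\notin\mathcal O_\eps)$. The claim and Lemma~\ref{lem:coarse}(b) give $p_{t+1}\le(1-\alpha)p_t+\beta$. Hence $p_t\le e^{-\alpha t}+\sqrt\beta$, and $p_{t-2}=e^{-\Omega(n)}$ for $t\ge e^{1300N}$. Two applications of Lemma~\ref{lem:coarse}(b) give $X(t-1)\in\mathcal O_\sigma$ and $\eta(t)\le2/3$. Observation~\ref{obs:load} gives $\Psi(t)\ge cn/1200$. Letting $t\to\infty$ yields the statement for $\pi$. \qed

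\section{The $d$-Choice Process}

More choices lower the threshold.

\begin{theorem}[Threshold]\label{thm:onset}
Let $d\ge3$. There is $\lambda_d'>\lambda_d$ such that, for $c\ge c_0(\lambda,d)$, the conclusions of Theorem~\ref{thm:fast} hold if $\lambda<\lambda_d$, and those of Theorem~\ref{thm:jam} hold if $\lambda_d<\lambda<\lambda_d'$. The constants may now depend on $d$. Theorem~\ref{thm:free} holds unchanged.
\end{theorem}

\begin{proof}
Sections~\ref{sec:free} and~\ref{sec:fast} apply as written. At $\lambda=\lambda_d$ we have $M=\mu=1/2$, $R(\mu)=1$ and $d\lambda2^{1-d}=d/(2^d-1)\le3/7$. Since $M$ increases continuously with $\lambda$, condition~\eqref{eq:cond} holds slightly above $\lambda_d$. Now use Lemma~\ref{lem:fine}.
\end{proof}

More choices also create more phases, and this does not depend on balls arriving in batches. In the \emph{bulletin board model}~\cite{Mitz00}, jobs arrive as a Poisson stream of rate $\lambda n$ at $n$ FIFO servers. Service times are independent and exponential with mean $1$. Queue lengths are posted at times $0,c,2c,\dots$, and each job applies \greedy{d} with random ties to the latest posted lengths. A round is the time between two postings. The load $X_i(t)$ now means the remaining work of server $i$ at the $t$-th posting.

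\begin{theorem}[Many Phases]\label{thm:many}
Fix $\lambda<1$ and an integer $k\ge3$ with
\[
\frac{2}{3(1-\lambda)}\le k<\frac1{1-\lambda}.
\]
Let $c\ge c_0(\lambda)$ and $d\ge d_0(\lambda,c)$. In the leaky bins process, and also in the bulletin board model, there is a start with at most $kc$ balls per bin from which the following bounds persist:
\[
\Bigl|\eta(t)-\frac1k\Bigr|\le\frac1{4k^2}
\qquad\text{and}\qquad
\frac{\Psi(t)}{n}\ge\frac{(k-1)(k-2)}{4k}\,c .
\]
\end{theorem}

The ranges of $\eta$ for different $k$ are disjoint. For $\lambda\ge3/4$, a single system therefore has at least $\lfloor1/(3(1-\lambda))\rfloor$ phases, each with average load $\Omega(c/(1-\lambda))$. For leaky bins they coexist with the free phase.

The last theorem shows that slow mixing depends on the tie-breaking rule.

\begin{theorem}[Common Order]\label{thm:order}
Fix any $\lambda<1$, $c\ge1$ and $d\ge2$. If all balls of the leaky bins process break ties in favour of the smallest bin index, the sorted load vector is a Markov chain with $t_{\rm mix}(H)=O(H)+n^{O(1)}$.
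\end{theorem}

\subsection{Many Phases -- Proof of Theorem~\ref{thm:many}}

In the $k$-th phase the bins form $k$ classes that take turns being empty. The empty class absorbs almost all balls of the round and needs $k$ rounds to clear them. The bins of a larger class receive fewer balls, so more of them finish one round early and change class. We show that this keeps the classes balanced.

\paragraph{A Common Description.}
In the bulletin board model, reveal each service time when the job arrives. Given the past, the servers receive independent Poisson streams during a round. Their rates are given by~\eqref{eq:rate} for the posted lengths, and a server is posted as empty exactly if its load is $0$. By independence, Hoeffding's inequality takes the place of Lemma~\ref{lem:count}, and Lemma~\ref{lem:product} holds with the same proof.

Let $A$ be the work a bin receives in a round, and let $V$ be the next load of an empty bin. For leaky bins, $V=(A-c)^+$, and we use Poisson probabilities. In the bulletin board model,
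\[
V=\sup_{0\le s\le c}\bigl(\text{work arriving in the last $s$ time units}-s\bigr).
\]
In both models $V\ge A-c$. At rate $\rho$, the variable $A$ is compound Poisson. The Cram\'er rate function of $A/c$ is
\[
\ell(y,\rho)=y\ln(y/\rho)-y+\rho
\qquad\text{or}\qquad
\ell(y,\rho)=(\sqrt y-\sqrt\rho)^2
\]
for unit and exponential sizes, respectively.

Write $\lambda k=k-1+v$, so that $0<v\le1/3$. The first function lies between $(y-\rho)^2/(2\max(y,\rho))$ and $(y-\rho)^2/(2\min(y,\rho))$. The second satisfies the same bounds with $4$ in place of $2$. In both cases,
\[
\frac{\ell(k,\lambda k)}{\ell(k-1,\lambda k)}\ge\frac{(1-v)^2}{v^2}\cdot\frac{k-1}{k}>1 .
\]
Put $I(u)=\ell(k-1,\lambda/u)$ and $J(u)=\ell(k,\lambda/u)$. Fix $0<\zeta\le1/(4k^3)$ so small that on $\mathcal U=[1/k-k\zeta,\,1/k+k\zeta]$ we have
\[
k-1<\lambda/u<k\qquad\text{and}\qquad\min_{\mathcal U}J>\max_{\mathcal U}I .
\]
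On $\mathcal U$, the function $I$ is positive, continuous and strictly decreasing. Let $\tau=\zeta/10$. Below, $o(1)$ refers to $c\to\infty$, uniformly in $u\in\mathcal U$.

\begin{lemma}\label{lem:ld}
For an empty bin of rate $\lambda/u$ with $u\in\mathcal U$,
\begin{align*}
\Pr\bigl(\lceil V/c\rceil\ne k-1\bigr)&\le2e^{-cI(u)},&
\Pr\bigl(\lceil V/c\rceil=k-2\bigr)&\ge e^{-c(I(u)+o(1))}.
\end{align*}
\end{lemma}

\begin{proof}
The event $V\le(k-2)c$ implies $A\le(k-1)c$. By Chernoff's bound, this has probability at most $e^{-cI(u)}$. For $\theta>0$ and $y\ge0$,
\begin{equation}\label{eq:doob}
\Pr\bigl(V\ge(k-1)c+y\bigr)\le e^{-\theta y}\,\E\, e^{\theta(A-kc)} .
\end{equation}
For leaky bins this is Markov's inequality. In the bulletin board model it is Doob's inequality, since the process under the supremum has independent increments of positive mean. Optimizing $\theta$ at $y=0$ gives $e^{-cJ(u)}\le e^{-cI(u)}$. This proves the first bound.

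For the second, use the change of measure from the lower bound in Cram\'er's theorem~\cite{DZ}. Fix $0<\xi<1/2$, and tilt the arrivals exponentially in $A$ so that $\E A=(k-1-\xi)c$. As $k\ge3$, this mean exceeds $c$. By the law of large numbers, under the tilted law $A/c\to k-1-\xi$ and $V/c\to k-2-\xi$ in probability, uniformly in $u$. Undoing the tilt gives
\[
\Pr\bigl(\lceil V/c\rceil=k-2\bigr)\ge\exp\bigl(-c(\ell(k-1-\xi,\lambda/u)+o(1))\bigr).
\]
Now let $\xi\to0$.
\end{proof}

We choose $c$ large, put $\delta=\exp(-c(1+\max_{\mathcal U}I))$, and then choose $d$ large. If $\eta\ge1/(2k)$, non-empty bins have rate at most $\rho_0=d(1-1/(2k))^{d-1}$, which tends to $0$ as $d\to\infty$. So we may assume that whenever $\eta\ge1/(2k)$,
\begin{equation}\label{eq:larged}
c\rho_0\le\delta\qquad\text{and}\qquad R(\eta)=\lambda/u\ \text{ for some }u\in[\eta,\eta+\tau].
\end{equation}
Let $\mathcal G$ be the set of states with $\eta\ge1/(2k)$ and $\lambda/R(\eta)\in\mathcal U$.

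For the start, split the bins into $k$ groups $j=0,\dots,k-1$ whose sizes differ by at most one. Group $0$ is empty, and each bin of group $j\ge1$ holds $\lfloor(j-\frac12)c\rfloor$ balls. Call a bin \emph{late} if its load exceeds $(k-1)c$.

\begin{lemma}\label{lem:late}
For every $t$, the probability that the process is in $\mathcal G$ in all rounds before $t$ and has more than $\tau n$ late bins in round $t$ is $e^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
Let $w(y)=e^{\theta(y-(k-1)c)/2}\,\mathbf 1\{y>(k-1)c\}$. Choose $\theta>0$ small and independent of $c$. Then in $\mathcal G$ every empty bin has $\E\, e^{\theta(A-kc)}=e^{-\Omega(c)}$, because its rate is bounded away from $k$. By~\eqref{eq:basic}, this also holds for the true binomial arrivals. Integrating~\eqref{eq:doob}, which is valid for these too, gives
\[
\E\, w(V)\le2\,\E\, e^{\theta(A-kc)}=e^{-\Omega(c)}.
\]

A non-empty bin of load $y$ that receives nothing has $w(X_i')\le e^{-\theta c/2}w(y)\le w(y)/4$. If it receives work $A>0$, then $w(X_i')\le(1+w(y))e^{\theta A/2}$. For fixed $c$, the expectation $\E[e^{\theta A/2};\,A>0]$ tends to $0$ with $\rho_0$.

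So for large $d$, the drift condition of Lemma~\ref{lem:product} holds with $\kappa=e^{-\Omega(c)}$. The initial loads are independent, and each is a sum of at most $(k-\frac32)c$ job sizes. Hence $\E\, w(X_i(0))=e^{-\Omega(c)}$ as well. The lemma with $z=1$ gives the bound $e^{2\kappa n}2^{-\tau n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The \emph{class} of bin $i$ in round $t$ is $t+\lceil X_i(t)/c\rceil\bmod k$. It has the following properties.
\begin{itemize}
\item A non-empty bin that receives nothing keeps its class.
\item In round $t$, all empty bins have class $t$, and all other bins of class $t$ are late.
\item An empty bin keeps its class if $\lceil V/c\rceil=k-1$. It moves to class $t-1$ if $\lceil V/c\rceil=k-2$.
\end{itemize}
Let $f(s)=s/k+\zeta s(k-s)$. Call the class fractions $(m_j)_{j\in\mathbb Z_k}$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
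\sum_{j\in S}m_j\le f(|S|)\qquad\text{for all }S\subseteq\mathbb Z_k .
\end{equation}
The cases $|S|=1$ and $|S|=k-1$ imply $|m_j-1/k|\le(k-1)\zeta$. Initially, a bin of group $j$ has class $j$ with probability $1-e^{-\Omega(c)}$, independently of the others. So the start is balanced with probability $1-e^{-\Omega(n)}$.

Divide time into cycles of $k$ rounds. Consider a cycle that begins with balanced fractions $m_j$, and assume that all earlier rounds were in $\mathcal G$. We discard events of probability $e^{-\Omega(n)}$ and show by induction that each round of the cycle is in $\mathcal G$ and has at most $\tau n/k$ class changes.

In the round $t\equiv j\pmod k$, all class fractions are within $\tau$ of their values at the start of the cycle. By Lemma~\ref{lem:late}, at most $\tau n$ bins are late. So $m_j-2\tau\le\eta(t)\le m_j+\tau$. By~\eqref{eq:larged}, the empty bins have rate $\lambda/u_j$ with $|u_j-m_j|\le2\tau$. Thus $\eta(t),u_j\in\mathcal U$, and the round is in $\mathcal G$. Lemma~\ref{lem:ld}, Equation~\eqref{eq:larged} and counting with error $\delta n$ now show that
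\begin{enumerate}
\item[(i)] at most $3e^{-cI(u_j)}n$ empty bins change class,
\item[(ii)] at least $e^{-c(I(u_j)+o(1))}n$ bins move from class $j$ to class $j-1$, and
\item[(iii)] at most $2\delta n$ non-empty bins change class.
\end{enumerate}
For large $c$, (i) and (iii) sum to at most $\tau n/k$. This completes the induction.

We check~\eqref{eq:balanced} at the end of the cycle. Let $0<s=|S|<k$. If $\sum_{j\in S}m_j\le f(s)-\tau$, there is nothing to show. Otherwise, compare $S$ with $S\setminus\{j\}$ and $S\cup\{l\}$ in~\eqref{eq:balanced}. For all $j\in S$ and $l\notin S$ this gives
\[
m_j>f(s)-f(s-1)-\tau\qquad\text{and}\qquad m_l<f(s+1)-f(s)+\tau .
\]
Hence $u_j-u_l>2\zeta-6\tau>\zeta$. It follows that $I(u_l)\ge I(u_j)+g$ for a constant $g>0$ that is independent of $c$ and $d$.

Choose $j\in S$ with $j-1\notin S$. The moves in (ii) for this $j$ leave $S$. Every move into $S$ is counted by (iii), or by (i) for some $l\notin S$. So over the cycle, the fraction of bins with class in $S$ grows by at most
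\[
-e^{-c(I(u_j)+o(1))}+3k\,e^{-c(I(u_j)+g)}+2k\delta ,
\]
which is negative for large $c$. The next cycle therefore starts balanced.

Consequently $\eta(t)\in\mathcal U$ persists, which gives the first bound. Moreover, every class always holds at least $n/(2k)$ bins. For $1\le j<k$, the bins of class $t+j$ have load above $(j-1)c$ in round $t$. Summing over $j$ gives the second bound.
\end{proof}

\subsection{Common Order -- Proof of Theorem~\ref{thm:order}}

With a common order, the rate of a bin depends only on its rank. These are the probabilities used in the analysis of~\cite{leaky}. The sorted load vector evolves by $x\mapsto\operatorname{sort}((x+A-c)^+)$, where the law of $A$ does not depend on $x$.

By Lemma~\ref{lem:stable}, after $O(H)$ rounds it suffices to couple two sorted vectors with maximum load at most $C\ln n$. Join them, through the empty configuration, by a path of $O(n\log n)$ such vectors in which neighbours differ by one ball. Run all of them with the same arrivals $A$.

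Consider two neighbours. Sorting is monotone, so they either merge or continue to differ by one ball at a single rank. That rank receives no ball with probability at least $(1-d/n)^{cn}\ge e^{-2cd}$. In this case the two vectors merge, or the load at which they differ drops by $c$.

By Lemma~\ref{lem:stable}, there is a constant $C'$ such that in any given round the larger vector has maximum load above $C'\ln n$ with probability at most $n^{-4}$. Cut time into blocks of $\lceil C'\ln n\rceil$ rounds, and call a block good if this load bound holds at its start. In a good block the pair merges with probability at least $n^{-K}$, for a constant $K$. By Markov's inequality, at least half of the first $n^{K+1}$ blocks are good, except with probability $2n^{-4}$. So the pair fails to merge with probability at most $2n^{-4}+e^{-n/2}$. A union bound along the path finishes the proof. \qed

\appendix
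\section{Auxiliary Results}\label{app}

\begin{lemma}[Stability]\label{lem:stable}
Fix $\lambda<1$, $c$, $d$ and either tie-breaking rule. There are constants $\alpha,\beta\in(0,1)$ such that $\Phi=\sum_ie^{\alpha X_i}$ satisfies
\[
\E\,\Phi(t)\le(1-\beta)^t\,\Phi(0)+n/\beta .
\]
The chain converges from every start to a unique stationary distribution $\pi$. For a constant $C$, the maximum load exceeds $C\ln n$ with probability at most $n^{-4}$. This holds under $\pi$, and in each round $t\ge CH$ from a start with maximum load at most $H$.
\end{lemma}

\begin{proof}
All rates lie in $[0,d]$. For small $\alpha$, Equation~\eqref{eq:basic} and a Taylor expansion give
\[
\E\, e^{\alpha(A_i-c)}\le1+\alpha c\bigl(\rho_i-1+(1-\lambda)/2\bigr).
\]
Rates and loads are oppositely ordered, so $\sum_i\rho_ie^{\alpha x_i}\le\lambda\Phi$ by Chebyshev's sum inequality. Since $e^{\alpha y^+}\le1+e^{\alpha y}$, we get $\E\,\Phi'\le(1-\beta)\Phi+n$ with $\beta=\alpha c(1-\lambda)/2$. Iterating gives the displayed bound.

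The empty configuration has a loop and can be reached from everywhere. By Foster's criterion~\cite{FMM}, the drift of $\Phi$ implies that it is reached in finite expected time from every state. This gives $\pi$ and the convergence. Fatou's lemma yields $\E_\pi\Phi\le n/\beta$, and the load bounds follow from Markov's inequality.
\end{proof}

The next lemma is the usual Poisson approximation~\cite{MU}.

\begin{lemma}[Counting]\label{lem:count}
Fix a configuration, sets $B_1,\dots,B_n\subseteq\mathbb N$ and $\delta>0$. With probability at least $1-6\sqrt{cn}\,e^{-2\delta^2n}$, the number of bins with $A_i\in B_i$ is within $\delta n$ of $\sum_i\Pr(\Poi(c\rho_i)\in B_i)$.
\end{lemma}

\begin{proof}
Take independent Poisson variables with means $c\rho_1,\dots,c\rho_n$ and $(1-\lambda)cn$. Their sum equals $cn$ with probability at least $1/(e\sqrt{cn})$. Conditioned on this, the first $n$ are distributed as $(A_i)$. Without the conditioning, Hoeffding's inequality bounds the failure probability by $2e^{-2\delta^2n}$.
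\end{proof}

\begin{lemma}[Spreading]\label{lem:spread}
Let $c\lambda(\sigma/4)^{d+1}\ge1$. From any configuration, $X'$ is $\sigma$-spread with probability $1-n^{O(1)}e^{-\sigma^2n/2}$.
\end{lemma}

\begin{proof}
At most $\sigma n/4$ bins have $s_{x_i}\le\sigma/4$. By~\eqref{eq:rate}, all others have $c\rho_i\ge(4/\sigma)^2$. A Poisson variable of mean $m$ takes no value with probability above $m^{-1/2}$. For $k\ge1$, the event $X_i'=k$ means $A_i=k+c-x_i$. So the Poisson probabilities of these events sum to at most $\sigma n/2$. Apply Lemma~\ref{lem:count} with $\delta=\sigma/2$ to each of the at most $n(cn+1)$ reachable values $k$.
\end{proof}

\begin{lemma}[Exceptional Bins]\label{lem:product}
Let $\mathcal G$ be a set of configurations, $S$ a set of bins, $\kappa>0$, and $w\ge0$ a non-decreasing function. Assume that
\[
\E[w(X_i')\mid X=x]\le w(x_i)/2+\kappa\qquad\text{for all }x\in\mathcal G,\ i\in S.
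\]
Assume also that the initial loads are independent (for example, fixed), with $\E\, w(X_i(0))\le2\kappa$ for $i\in S$. Let $G_t$ be the event that $X(0),\dots,X(t-1)\in\mathcal G$. Then for all $t\ge0$ and $m,z>0$,
\[
\Pr\bigl(G_t\text{ holds and at least $m$ bins of $S$ have }w(X_i(t))\ge1\bigr)\le e^{2\kappa zn}(1+z)^{-m}.
\]
\end{lemma}

\begin{proof}
The counts $A_i$ are negatively associated~\cite{DR}. In particular, $\E\prod_if_i(A_i)\le\prod_i\E f_i(A_i)$ for non-negative, non-decreasing functions $f_i$. So for $a,b\ge0$ and $x\in\mathcal G$,
\[
\E\Bigl[\prod_{i\in S}\bigl(a+b\,w(X_i')\bigr)\Bigm|X=x\Bigr]\le\prod_{i\in S}\Bigl(a+b\kappa+\frac b2\,w(x_i)\Bigr).
\]
Start from $(a,b)=(1,z)$ in round $t$ and apply this $t$ times, going backwards. We obtain
\[
\E\Bigl[\mathbf 1_{G_t}\prod_{i\in S}\bigl(1+z\,w(X_i(t))\bigr)\Bigr]
\le\prod_{i\in S}\Bigl(1+2\kappa z(1-2^{-t})+2^{-t}z\,\E\, w(X_i(0))\Bigr)\le e^{2\kappa zn}.
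\]
On the event in question, the product on the left is at least $(1+z)^m$. Markov's inequality finishes the proof.
\end{proof}

\end{document}
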